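# Halfspace Queries Cannot Reach the Shannon Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperplane trees go back at least to 1980, when Buzo *et al.* used them to encode speech. They now appear in active learning, preference elicitation, one-bit sensing, and hierarchical clustering. We settle whether the best such tree can match unrestricted binary queries when the dimension and the number of queries per dimension are both large: it cannot. For a uniform point of a cube, every adaptive sequence of halfspace queries and every estimator have a mean-squared error of at least $5/4$ times Shannon's lower bound, in every dimension and at every depth. Coordinate-wise bisection is therefore within 14% of optimal. The same factor holds for a Gaussian prior, and asymptotically for every log-concave prior. For queries with $K$ convex answer regions, as in hierarchical $K$-means, we show that the optimal relative excess error has exact order $(\log\log K)^2/\log K$.

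## I. Introduction

We ask how accurately a random vector $\mathbf x\in\mathbb R^N$ can be learned from $M$ answers of the form

$$y_m=\operatorname{sign}(\mathbf d_m^T\mathbf x-\tau_m+w_m),\qquad m=1,\dots,M. \tag{1}$$

The learner may choose the direction $\mathbf d_m$ and the threshold $\tau_m$ after seeing $y_1,\dots,y_{m-1}$. The noise vector $\mathbf w$ is independent of $\mathbf x$ and may be zero. A *strategy* consists of these choices and an arbitrary estimator $\hat{\mathbf x}(\mathbf y)$. Its mean-squared error (MSE) per coordinate is $D=\mathbb E\|\mathbf x-\hat{\mathbf x}\|^2/N$.

This model describes the search for a preference vector by paired comparisons [1], adaptive one-bit sensing [2], and spatial partition trees [3], [4]. We also consider *$K$-ary convex queries*, each of which partitions $\mathbb R^N$ into at most $K$ convex sets and returns the one containing $\mathbf x$. An example is asking which of $K$ centers is nearest, as in hierarchical $K$-means [5].

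All logarithms are natural. Let $R=(M/N)\log K$ be the rate, and let $P=e^{2h(\mathbf x)/N}/(2\pi e)$, where $h$ is differential entropy. We measure a strategy by its *loss factor*

$$\Lambda=\frac{D}{Pe^{-2R}}. \tag{2}$$

Shannon's lower bound states that $\Lambda\ge1$. With unrestricted queries, $\Lambda$ can be made to approach $1$ as $N$ and $R$ grow [6], [7]. The question is whether halfspace queries, or convex queries with a fixed $K$, can do the same.

### A. Relevant Prior Art

*1) Strategies:* For the uniform prior on a cube, bisecting the coordinates in turn gives $\Lambda=\pi e/6\approx1.423$ whenever $N$ divides $M$. Other rules cut along random directions [4], along the direction of largest posterior variance [1], or according to a two-means solution [3]. Experiments and high-resolution heuristics indicate that greedily grown trees have box-like cells and stay away from Shannon's bound; see Neuhoff and Lee [8] and Gray and Neuhoff [7, Sec. V]. Those observations concern particular designs. In the other direction, Gaussian sources are successively refinable [9], so a hierarchy causes no loss if $K$ may grow exponentially with $N$.

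*2) Analytical Results:* For model (1) with a uniform prior on the unit cube, Canal *et al.* [1, Thm. 3.2] prove $D\ge4^{-M/N}/(2\pi e)$, which is $\Lambda\ge1$. Zador's comparison with balls [6] improves this by a factor $1+O(N^{-1}\log N)$. Both arguments apply to arbitrary binary questions, so neither can separate halfspaces from arbitrary sets. We know of no earlier lower bound on $\Lambda$ that stays above $1$ uniformly in the dimension and the rate.

Our proofs observe $\mathbf x$ through an auxiliary Gaussian channel. This is Eldan's stochastic localization [10], and the bound on the speed of its posterior probabilities is analogous to the one in his work on Gaussian noise stability [11]. The additional ingredient is a *relative* tail bound for the posterior probability of a convex set. Unlike an additive estimate, it accumulates no error with the depth of the tree.

### B. Contributions

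We prove that halfspace queries have $\Lambda\ge5/4$. The bound is nonasymptotic for the cube and the Gaussian, and it holds as $M\to\infty$ for every log-concave prior. For $K$-ary convex queries on the cube, we determine the optimal value of $\log\Lambda$ up to absolute constants. In particular, no fixed branching factor reaches Shannon's bound. We do not determine the exact constant for $K=2$; on the cube it lies between $5/4$ and $\pi e/6$.

## II. Limits of Convex Queries

Conditioning on $\mathbf w$ and on the learner's own randomness leaves the law of $\mathbf x$ unchanged. It therefore suffices to treat deterministic, noiseless strategies. The answers $y_1,\dots,y_{m-1}$ then specify a convex *cell*, which query $m$ divides into convex *children*. We ignore cells of probability zero.

A density is *$\alpha$-strongly log-concave* if it is $e^{-\alpha\|\mathbf x\|^2/2}$ times a log-concave function. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and set $r(u)=\varphi(u)/\Phi(-u)$, so that $r'=r(r-u)$. We use three published facts.

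- **(F1)** Marginals of log-concave functions are log-concave [12]. Hence, marginals also preserve $\alpha$-strong log-concavity.
- **(F2)** A $1$-strongly log-concave law on $\mathbb R$ is the image of $\mathcal N(0,1)$ under a nondecreasing $1$-Lipschitz map [13].
- **(F3)** We have $0<r'<1$ and $r''>0$ on $\mathbb R$ [14].

Define $g$ on $[0,\infty)$ by $g(0)=0$ and

$$g(\lambda)=r(u)^2\quad\text{for }\lambda=-\log\Phi(-u).$$

Since $d\lambda/du=r$, we have $g'(\lambda)=2r'(u)$. Thus, $g$ is convex and $0<g'<2$. Moreover, for an absolute constant $c_0\in(0,1]$,

$$g(\lambda)\le2\lambda-c_0\log(1+\lambda). \tag{3}$$

Indeed, $2\lambda-g$ is concave, strictly increasing, and zero at zero, which proves (3) on bounded intervals. For $u\ge0$, we have $r^2-u^2\le2r'\le2$, and so

$$2\lambda-g=\log(2\pi g)-(r^2-u^2)\ge\log(2\pi g)-2.$$

This proves (3) for large $\lambda$, because $g$ grows at least linearly.

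### A. Halfspace Queries

**Theorem 1.** *Consider strategies that use halfspace queries.*

1. *If $\mathbf x$ has a log-concave density on $\mathbb R^N$, then every sequence of strategies with $M\to\infty$ satisfies $\liminf\Lambda\ge5/4$.*
2. *If $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I_N)$ and $M\ge N$, then every strategy satisfies $D\ge\frac54\,4^{-M/N}$.*

**Remark 1.** The proof compares two quantities for an observer who already holds a noisy copy of $\mathbf x$: the variance that the answers explain, and the information that they carry. If $\Lambda$ were close to $1$, the normalized ratio of the two would be close to $2$ at low noise. For halfspaces, the ratio is at most $1.095$ once unbalanced cuts are charged a full bit.

*Proof.* We proceed in four steps. The first two hold for every $K$ and are used again in Section II-B.

Let $\mathbf x$ be $\alpha$-strongly log-concave with $\alpha\ge0$. Let $\mathbf z_s=s\mathbf x+\mathbf b_s$, where $\mathbf b$ is an independent Brownian motion. Define the surprisal of the realized answer and the unused part of the query budget by

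$$\xi_m(s)=-\log\Pr[y_m\mid y_1,\dots,y_{m-1},\mathbf z_s],\qquad W=M\log K-H(\mathbf y)\ge0.$$

By the chain rule, $\sum_m\mathbb E\,\xi_m(s)=H(\mathbf y\mid\mathbf z_s)$.

*Step 1 (Comparison with a linear estimator):* For $s>0$, put $t=sD$ and

$$\varepsilon=\tfrac2N\big(h(\mathbf z_s/s)-h(\mathbf x)\big),\qquad \rho=1-\frac{e^{\varepsilon}t}{1+t},\qquad \nu=\Big(1+\frac\alpha s\Big)e^{-\varepsilon}.$$

We claim that

$$-\log(1-\rho)\le\frac2N\sum_m\mathbb E\,\xi_m(s)\le\log\Lambda-\log(1-\rho)-\frac{2W}N, \tag{4}$$

$$\frac1N\sum_m\mathbb E\,g(\xi_m(s))\ge\nu\rho. \tag{5}$$

The linear estimator $\hat{\mathbf x}+\frac t{1+t}(\mathbf z_s/s-\hat{\mathbf x})$ has MSE per coordinate exactly

$$\frac D{1+t}=\frac{e^{-\varepsilon}}s(1-\rho), \tag{6}$$

whatever the queries are. The definition of $\varepsilon$ also gives

$$h(\mathbf x\mid\mathbf z_s)=\tfrac N2\log(2\pi e\cdot e^{-\varepsilon}/s). \tag{7}$$

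Now $H(\mathbf y\mid\mathbf z_s)=h(\mathbf x\mid\mathbf z_s)-h(\mathbf x\mid\mathbf z_s,\mathbf y)$. Gaussians maximize entropy for a given second moment, so (6) and (7) yield the left inequality in (4). For the same reason,

$$I(\mathbf y;\mathbf z_s)\ge h(\mathbf z_s/s)-\tfrac N2\log\big(2\pi e(D+1/s)\big)=\tfrac N2\log\frac{P(1-\rho)}D.$$

Since $H(\mathbf y\mid\mathbf z_s)+W=NR-I(\mathbf y;\mathbf z_s)$, the right inequality follows.

To prove (5), let $\mathbf v$ be any $1$-strongly log-concave vector and let $\mathcal A$ be an event of probability $p=\Phi(-u)$. For a unit vector $\mathbf e$, (F1) and (F2) show that $\mathbf e^T\mathbf v$ has the law of $f(\zeta)$, where $\zeta$ is standard normal and $f$ is nondecreasing and $1$-Lipschitz. Therefore,

$$\operatorname{Cov}(\mathbf e^T\mathbf v,1_{\mathcal A})\le\operatorname{Cov}(f(\zeta),1_{\zeta>u})\le\operatorname{Cov}(\zeta,1_{\zeta>u})=\varphi(u).$$

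The first inequality is rearrangement, and the second holds because $\zeta-f(\zeta)$ is nondecreasing. Consequently, $\|\mathbb E[\mathbf v\mid\mathcal A]-\mathbb E\mathbf v\|^2\le g(-\log p)$.

Given $\mathbf z_s$ and the earlier answers, $\mathbf x$ is $(\alpha+s)$-strongly log-concave, because the cell is convex. Thus, the posterior means $\mathbf x_m=\mathbb E[\mathbf x\mid\mathbf z_s,y_1,\dots,y_m]$ satisfy

$$(\alpha+s)\|\mathbf x_m-\mathbf x_{m-1}\|^2\le g(\xi_m(s)). \tag{8}$$

Their increments are orthogonal. By (7), $\mathbb E\|\mathbf x-\mathbf x_0\|^2\ge Ne^{-\varepsilon}/s$. By (6), $\mathbb E\|\mathbf x-\mathbf x_M\|^2\le Ne^{-\varepsilon}(1-\rho)/s$. Summing (8) proves (5).

We also note that $\varepsilon\to0$ as $s\to\infty$. Indeed, $\varepsilon\ge0$, and entropy is upper semicontinuous under weak convergence with converging second moments.

*Step 2 (A relative tail bound):* Fix a cell $\mathcal C$ and take all probabilities conditionally on $\mathbf x\in\mathcal C$. Let $\mathcal A$ be a child of probability $q>0$, and put $p=\Pr[\mathcal A\mid\mathbf z_s]$. On $\mathcal A$, the surprisal of this query is $\xi=-\log p$. We claim that, for $0\le\lambda_1<\lambda_2$,

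$$\Pr[\xi>\lambda_2\mid\mathcal A]\le q^{-(1-\lambda_1/\lambda_2)}\,e^{-(\lambda_2-\lambda_1)}\Pr[\xi>\lambda_1\mid\mathcal A]. \tag{9}$$

The joint density of $(\mathbf x,\mathbf z_s)$ is log-concave. Let $f_{\mathcal A}(\mathbf z)$ and $f_{\mathcal C}(\mathbf z)$ be its integrals over $\mathbf x\in\mathcal A$ and $\mathbf x\in\mathcal C$. Both are log-concave by (F1). A minimum of log-concave functions is log-concave, so a second application of (F1) shows that

$$n(\lambda)=\int\min\{e^\lambda f_{\mathcal A}(\mathbf z),f_{\mathcal C}(\mathbf z)\}\,d\mathbf z=\mathbb E\min\{e^\lambda p,1\}$$

is log-concave in $\lambda$. Its right derivative is

$$n'(\lambda)=e^\lambda\,\mathbb E[p\,1_{p<e^{-\lambda}}]=qe^\lambda\Pr[\xi>\lambda\mid\mathcal A].$$

Log-concavity gives $n'(\lambda_2)\le n'(\lambda_1)\,n(\lambda_2)/n(\lambda_1)$. Since $n(0)=q$, it also gives

$$n(\lambda_1)\ge q^{1-\lambda_1/\lambda_2}\,n(\lambda_2)^{\lambda_1/\lambda_2}.$$

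Together with $n\le1$, these inequalities prove (9). The formula for $n'$ also shows that

$$q\Pr[\xi>\lambda\mid\mathcal A]\le e^{-\lambda}. \tag{10}$$

*Step 3 (The cost of one cut):* Let $K=2$ and $\kappa=1.095$. Write $H_2$ for the binary entropy, and let $J(p)=\varphi(u)^2/(p(1-p))$ for $p=\Phi(-u)$, with $J(0)=J(1)=0$. Define

$$\Psi(\lambda)=e^\lambda\big(J(e^{-\lambda})-\kappa H_2(e^{-\lambda})\big),\qquad\lambda\ge\log2.$$

Lemma 5 in Section III provides a continuous, nondecreasing, piecewise linear function $G$ with $G(\log2)=0$ and $\Psi\le G-0.24$, for which

$$\int_{\log2}^\infty G'(\lambda)e^{-\lambda}\,d\lambda\le0.065,\qquad 4\int_{\log2}^\infty G'(\lambda)e^{-\lambda-(\log2)^2/\lambda}\,d\lambda\le0.228. \tag{11}$$

Suppose that the children of $\mathcal C$ have probabilities $\frac12\pm\delta$ with $0\le\delta<\frac12$. For a child $\mathcal A$ of probability $q$, set

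$$U_{\mathcal A}=q\Pr[\xi>\log2\mid\mathcal A],\qquad X_{\mathcal A}=\int_{\log2}^\infty G'(\lambda)\,q\Pr[\xi>\lambda\mid\mathcal A]\,d\lambda.$$

Given $\mathbf z_s$, the mean of $g(\xi)-\kappa\xi$ is $J(p)-\kappa H_2(p)$. This expression is symmetric about $p=\frac12$ and negative there. Assigning it to the child whose posterior probability is below $\frac12$, we obtain

$$\mathbb E[g(\xi)-\kappa\xi]\le\sum_{\mathcal A}q\,\mathbb E[\Psi(\xi)1_{\xi>\log2}\mid\mathcal A]\le\sum_{\mathcal A}(X_{\mathcal A}-0.24\,U_{\mathcal A}).$$

We now apply (9) with $\lambda_1=\log2$, followed by (11). For $q=\frac12+\delta$, this gives $X_{\mathcal A}\le0.228\,U_{\mathcal A}$, so the corresponding term is nonpositive.

For $q=\frac12-\delta$, it gives $(1-2\delta)X_{\mathcal A}\le0.228\,U_{\mathcal A}$. Also, $X_{\mathcal A}\le0.065$ by (10) and (11). Since $2\delta-0.05\le20\delta^2$,

$$X_{\mathcal A}-0.24\,U_{\mathcal A}\le\frac{2\delta-0.05}{0.95}X_{\mathcal A}\le2\delta^2\le\log2-H_2(\tfrac12-\delta),$$

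where the last step is Pinsker's inequality. A cut with $\delta=\frac12$ has $\xi=0$ and contributes nothing. Summing over all cells, weighted by their probabilities, yields

$$\sum_m\mathbb E\,g(\xi_m(s))\le\kappa\sum_m\mathbb E\,\xi_m(s)+W. \tag{12}$$

*Step 4 (Choice of the noise level):* As $\kappa\ge1$, inequalities (4), (5), and (12) imply

$$\Lambda\ge(1-\rho)\,e^{2\nu\rho/\kappa}.$$

For $\nu=1$ and $\rho=0.45$, the right-hand side exceeds $1.251$.

For the first assertion, we may restrict attention to a subsequence on which $\Lambda$ is bounded. Then $D\to0$. Taking $\alpha=0$ and $s=11/(9D)$ gives $\nu\to1$ and $\rho\to0.45$.

For the Gaussian prior, $\alpha=P=1$ and $\varepsilon=\log(1+1/s)$. Hence, $\nu=1$ and $\rho=(1-D)/(1+sD)$. If $D<0.55$, we can choose $s$ so that $\rho=0.45$. Otherwise, $M\ge N$ gives $\Lambda\ge4D>5/4$. ∎

On the cube, the asymptotic bound extends to every depth.

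**Corollary 2.** *Let $\mathbf x$ be uniform on $[0,1]^N$. For all $M$ and $N$, every strategy in model (1) satisfies*

$$D\ge\frac5{8\pi e}\,4^{-M/N}.$$

*If $N$ divides $M$, the MSE of noiseless coordinate-wise bisection is less than $1.14$ times the optimal MSE.*

*Proof.* Given a strategy, first bisect each coordinate $j$ times, and then run a rescaled copy of the strategy in the resulting subcube. This adds $jN$ queries and multiplies $D$ by $4^{-j}$, so $\Lambda$ is unchanged. Let $j\to\infty$ and apply Theorem 1. The last claim follows from $(\pi e/6)/(5/4)<1.14$. ∎

### B. Queries with $K$ Convex Answers

A larger branching factor reduces the loss, but only slowly. The relevant scale is

$$\omega(K)=\frac{\log^2(1+\log K)}{\log K}.$$

**Theorem 3.** *There is an absolute constant $c_1>0$ with the following property. For every $K\ge2$ and every log-concave density on $\mathbb R^N$, every sequence of strategies with $M\to\infty$ convex $K$-ary queries satisfies*

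$$\liminf\log\Lambda\ge c_1\,\omega(K).$$

*Proof.* Put $k=\log K$. We pass to a subsequence on which $\log\Lambda$ converges to its lower limit $L\ge0$, which we may assume to be finite. Then $D\to0$. For fixed $t>0$ and $s=t/D$, we thus have $\nu\to1$ and $\rho\to1/(1+t)$ in (4) and (5). We compare two such noise levels.

*Step 1 (Truncation):* We first show that, for every $s$,

$$\sum_m\mathbb E\min\{\xi_m(s),3k\}\ge\frac12\sum_m\mathbb E\,\xi_m(s)-2W. \tag{13}$$

Consider a cell whose children have probabilities $q_1,\dots,q_K$, some possibly zero. Before weighting by the probability of the cell, its contribution to $W$ is

$$\sum_{i=1}^K\big(q_i\log(Kq_i)-q_i+1/K\big).$$

Every summand is nonnegative, and a summand with $q_i<1/(2K)$ is at least $1/(8K)$. For such a child, (10) gives

$$q_i\,\mathbb E[(\xi-3k)_+\mid\mathcal A_i]\le K^{-3}\le1/(4K),$$

which is at most twice its summand. For a child with $q_i\ge1/(2K)$, (9) gives

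$$\Pr[\xi>\lambda+3k\mid\mathcal A_i]\le2K^{-2}\Pr[\xi>\lambda\mid\mathcal A_i].$$

Integrating over $\lambda\ge0$ shows that $\mathbb E[(\xi-3k)_+\mid\mathcal A_i]\le\frac12\mathbb E[\xi\mid\mathcal A_i]$. Summing over children and cells proves (13).

*Step 2 (Persistence of the surprisal):* Next, we show that, for $0<s_0<s_1$,

$$\mathbb E\log(1+\xi_m(s_1))\ge e^{-1}\,\mathbb E\log\Big(1+\frac{s_0}{s_1}\xi_m(s_0)\Big). \tag{14}$$

Fix a cell $\mathcal C$ and condition on its child $\mathcal A$. With $\mu$ denoting the prior, let

$$Z_{\mathcal A}=\log\int_{\mathcal A}e^{\mathbf z_s^T\mathbf v-s\|\mathbf v\|^2/2}\,\mu(d\mathbf v),\qquad\mathbf a_s=\mathbb E[\mathbf x\mid\mathcal A,\mathbf z_s].$$

Define $Z_{\mathcal C}$ and $\mathbf c_s$ in the same way, so that $\xi=Z_{\mathcal C}-Z_{\mathcal A}$. Itô's formula gives $dZ_{\mathcal A}=\mathbf a_s^Td\mathbf z_s-\frac12\|\mathbf a_s\|^2ds$, and similarly for $\mathcal C$.

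Given $\mathcal A$, we have $d\mathbf z_s=\mathbf a_s\,ds+d\tilde{\mathbf b}_s$, where the innovation process $\tilde{\mathbf b}$ is a Brownian motion. Therefore,

$$d\xi=(\mathbf c_s-\mathbf a_s)^Td\tilde{\mathbf b}_s-\tfrac12\gamma\,ds,\qquad\gamma=\|\mathbf c_s-\mathbf a_s\|^2\le2\xi/s,$$

where the bound on $\gamma$ follows from (8) and $g(\xi)\le2\xi$.

Put $\theta=s/s_1$ and $Y_s=\log(1+\theta\xi)$. The drift of $Y$ is

$$\frac{\theta(\xi/s-\gamma/2)}{1+\theta\xi}-\frac{\gamma\theta^2}{2(1+\theta\xi)^2}\ge-\frac1{s_1}\frac{\theta\xi}{1+\theta\xi}\ge-\frac{Y_s}{s_1}.$$

Its martingale part is square integrable on $[s_0,s_1]$, because (10) bounds $\mathbb E[\xi\mid\mathcal A]$ uniformly in $s$. Thus, $e^{s/s_1}Y_s$ is a submartingale. Averaging over cells and children proves (14).

*Step 3 (Choice of the two noise levels):* Let

$$a=\frac{16e}{c_0},\qquad\ell=\log(1+k^{1/4}),\qquad s_0=\frac{k^{-1/4}}D,\qquad s_1=\frac{a\sqrt k}D.$$

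At $s_1$, we combine (3), (4), and (5) with the inequality $\log(1+1/t)-1/(1+t)\le1/(2t^2)$. This gives

$$\frac{c_0}N\sum_m\mathbb E\log(1+\xi_m(s_1))\le L+\frac1{2a^2k}+o(1). \tag{15}$$

At $s_0$, (4) gives $N^{-1}\sum_m\mathbb E\,\xi_m(s_0)\ge\ell/2-o(1)$ and $2W/N\le\log\Lambda$. By (13),

$$\frac1N\sum_m\mathbb E\min\{\xi_m(s_0),3k\}\ge\frac\ell4-L-o(1). \tag{16}$$

Since $a\ge3$, concavity of the logarithm shows that, for every $\xi\ge0$,

$$\log\Big(1+\frac{s_0}{s_1}\xi\Big)\ge\frac{\log(1+3k^{1/4}/a)}{3k}\min\{\xi,3k\}\ge\frac\ell{ak}\min\{\xi,3k\}.$$

Combining this with (14)–(16) and $c_0/(ea)=16/a^2$, we find

$$L+\frac1{2a^2k}\ge\frac{16\ell}{a^2k}\Big(\frac\ell4-L\Big).$$

As $k\ge\log2$, we have $\frac12\le\ell\le k$. Also $a^2\ge16$, so the last inequality implies $L\ge\ell^2/(a^2k)$. Finally, $\ell\ge\frac14\log(1+k)$, and the theorem follows with $c_1=1/(16a^2)$. ∎

The order in Theorem 3 cannot be improved.

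**Corollary 4.** *Let $\Lambda_K$ be the infimum of $\Lambda$ for the uniform prior on $[0,1]^N$, taken over all $N$, all $M$, and all strategies with $K$-ary convex queries. For an absolute constant $c_2$ and all $K\ge2$,*

$$c_1\,\omega(K)\le\log\Lambda_K\le c_2\,\omega(K).$$

*The upper bound is met by strategies of arbitrarily large dimension and rate.*

*Proof.* Cutting every coordinate into $K$ equal intervals before running a rescaled strategy leaves $\Lambda$ unchanged. Repeating this operation and applying Theorem 3 gives the lower bound.

Running copies of a strategy on disjoint blocks of coordinates also preserves $\Lambda$. For the upper bound, it therefore suffices to find one good query in one dimension $N$. For bounded $K$, take $N=1$, which gives $\Lambda=\pi e/6$.

For large $K$, we use random coding as in [6]. Put $k=\log K$ and $N=\lfloor k/(2\log k)\rfloor$, so that $k^4\le K^{2/N}\le k^5$. Draw $K$ independent uniform points from $[-1/N,1+1/N]^N$ and ask for the nearest one. The answer regions are convex.

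Let $V_N$ be the volume of the unit ball and set $b=(1+2/N)(KV_N)^{-1/N}$. For $v\le1/N$, the nearest point is farther than $v$ from $\mathbf x$ with probability at most $e^{-(v/b)^N}$. Stirling's formula gives

$$2\pi e\,V_N^{-2/N}/N=1+O(N^{-1}\log N),$$

and hence $b\le1/(2N)$ for large $K$. All distances are at most $2\sqrt N$, so some choice of the points achieves

$$ND\le\int_0^\infty2v\,e^{-(v/b)^N}dv+4Ne^{-2^N}\le b^2+4Ne^{-2^N}.$$

Thus, $\Lambda=2\pi eK^{2/N}D\le1+O(N^{-1}\log N)=1+O(\omega(K))$. ∎

## III. Numerical Results

### A. The Scalar Inequality

It remains to verify the bound used in Step 3 of Theorem 1. A convexity argument reduces it to six values of the normal distribution function.

**Lemma 5.** *There is a continuous, nondecreasing, piecewise linear function $G$ on $[\log2,\infty)$ that satisfies $G(\log2)=0$, $\Psi\le G-0.24$, and (11).*

*Proof.* For $u\ge0$, write $p=\Phi(-u)=e^{-\lambda}$, $r=r(u)$, and $\bar r=r(-u)$, so that $J=r\bar r$. Define

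$$\beta=1+\frac{(1-p)\log(1-p)}p=\sum_{j\ge1}\frac{p^j}{j(j+1)},\qquad B=J+\kappa\beta.$$

Then $\Psi=r^2/(1-p)-\kappa(\lambda+1-\beta)$. We differentiate in $\lambda$, using $d\lambda/du=r$ and $d\bar r/du=-\bar r(\bar r+u)$, to obtain

$$(1-p)\Psi'=2r'(u)-J-\kappa(1-\beta), \tag{17}$$

$$(1-p)\Psi''=2(r-u-\bar r)^2+2r'(u)-2+B. \tag{18}$$

**Table I.** Values used in the proof, rounded to the digits shown.

| $u$ | $p$ | $\lambda$ | $r'(u)$ | $B$ | $\Psi$ |
|---|---|---|---|---|---|
| 0 | 0.50000 | 0.6931 | 0.6366 | 0.9726 | −0.2448 |
| 0.55 | 0.29116 | 1.2339 | 0.7395 | 0.7475 | −0.3113 |
| 1 | 0.15866 | 1.8410 | 0.8009 | 0.5305 | −0.2544 |
| 1.5 | 0.06681 | 2.7059 | 0.8505 | 0.3065 | 0.0069 |
| 2 | 0.02275 | 3.7832 | 0.8857 | 0.1437 | 0.5382 |
| 3 | 0.00135 | 6.6077 | 0.9294 | 0.0153 | 2.4636 |

*Step 1 (Convexity of $\Psi$):* By (F3), $dJ/du=J(r-\bar r-2u)\le0$. Hence, $B$ decreases in $u$, while $r'$ increases. Table I shows that the right-hand side of (18) exceeds $0.02$ for $u\in[0,0.55]$ and $0.009$ for $u\in[0.55,1]$.

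For $u\ge1$, we use $r''=r\big((r-u)^2+r'-1\big)>0$ in (18), which gives

$$(1-p)\Psi''\ge\bar r\,v(u)+\kappa\beta,\qquad v(u)=4u-3r+2\bar r.$$

Here $v'\ge1-2r'(-1)>0$, since $r'(-1)<0.371$. Moreover, $v(1)>-0.001$ and $v(1.5)>0$. On $[1,1.5]$, we have $\bar r<1$ and $\beta\ge p/2>0.03$. Thus, $\Psi''>0$ for all $u\ge0$. Letting $u\to\infty$ in (17) now shows that $\Psi'\le2-\kappa<0.91$ everywhere.

*Step 2 (The majorant):* Let $G$ vanish for $u\le1$. On the intervals corresponding to $u\in[1,1.5]$, $[1.5,2]$, $[2,3]$, and $[3,\infty)$, let its slopes in $\lambda$ be $0.29$, $0.50$, $0.68$, and $0.91$.

At $u=0,1,1.5,2,3$, the values of $G-0.24$ are at least $-0.24$, $-0.24$, $0.010$, $0.549$, and $2.469$. These exceed the values of $\Psi$ in Table I. Step 1 therefore gives $\Psi\le G-0.24$ throughout.

The four intervals contribute at most $0.0267$, $0.0221$, $0.0146$, and $0.0013$ to the first integral in (11), and the sum is below $0.065$. On these intervals, $e^{-(\log2)^2/\lambda}$ is at most $0.838$, $0.881$, $0.930$, and $1$. The second expression in (11) is therefore at most

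$$4\,(0.0267\cdot0.838+0.0221\cdot0.881+0.0146\cdot0.930+0.0013)<0.228.\qquad∎$$

### B. Comparison of the Bounds

Table II compares the constants for the cube. Measured in decibels, Corollary 2 closes 63% of the gap between Shannon's bound and bisection. The separation from unrestricted queries is already present for $N=8$, where the $E_8$ lattice attains $4^{M/N}D\approx0.0717$ as $M\to\infty$ [15].

**Table II.** Halfspace queries for a uniform point of $[0,1]^N$.

| | $4^{M/N}D$ | Loss in dB | Extra queries per dimension |
|---|---|---|---|
| Lower bound in [1] | 0.0585 | 0 | 0 |
| Lower bound in Corollary 2 | 0.0732 | 0.97 | 0.161 |
| Coordinate-wise bisection | 0.0833 | 1.53 | 0.255 |

## IV. Conclusions

Adaptive halfspace queries lose a constant factor against Shannon's bound, regardless of the dimension, the depth, and the estimator. With $K$ convex answers, the optimal relative loss on the cube has order $(\log\log K)^2/\log K$, and a product of low-dimensional quantizers attains this order. Whether coordinate-wise bisection is exactly optimal, that is, whether $\Lambda_2=\pi e/6$, remains open.
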